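# A Short Proof of the Mean Integrated Squared Error Expansion for the Gamma Kernel Copula Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouezmarni and Rombouts estimate a density on the positive orthant by multiplying gamma kernel estimators of the marginal densities with a fitted parametric copula density. We give a short, self-contained proof of their main result, the expansion of the mean integrated squared error and the resulting rate $n^{-4/5}$. We keep their conditions on the bandwidths and on the parameter estimator. The copula density is assumed Lipschitz in its parameter and on the whole unit cube. The marginal densities are assumed twice differentiable with square integrable leading bias, which is exactly what makes the terms of the expansion finite. The proof combines an exact formula for the gamma kernel bias with the factorization of the $L^2$ norm over coordinates.

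**Keywords:** Asymmetric kernels, boundary bias, copula, curse of dimension, mean integrated squared error

**JEL Classification:** C13, C14

## 1 Introduction

Kernel density estimation for positive multivariate data meets two obstacles. Symmetric kernels put mass outside the support, and the convergence rate deteriorates with the dimension. Chen (2000) addresses the first with gamma kernels. Liebscher (2005) addresses the second by combining univariate kernel estimators with a parametric copula. Bouezmarni and Rombouts (2007, published in 2009) join the two constructions. Their main result, Proposition 1 of the 2007 paper, expands the mean integrated squared error (MISE) and shows that the univariate rate holds in every dimension.

Their proof, the only one we know, refers the reader to three ingredients: Liebscher's proof for the pointwise mean squared error with a standard kernel and a common bandwidth, the univariate bias and variance of the gamma estimator, and the bound $(2\pi xb)^{-1/2}$ on the kernel. We have not consulted Liebscher's text or the 2009 version, and rely on this description. To carry out that plan, one must estimate mixed moments of dependent kernel estimators at each point and then integrate the remainders over the orthant. The second step is delicate, since the pointwise expansions change form near the boundary and the square of the kernel bound is integrable neither at zero nor at infinity.

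This paper avoids both steps, by means of two observations.

1. The marginal estimators are functions of different variables, so the $L^2$ norm of their product is the product of their norms, sample by sample. One inequality then disposes of all nonlinear terms, whatever the dependence between the estimators.
2. The gamma kernel is the size-biased version of a gamma density with mean exactly $x$. As a result, the bias is exactly the bandwidth times an average of its own leading coefficient. This one formula covers the boundary, the interior and the tail.

The tools are classical. The formula for the squared gamma kernel is due to Chen (2000). For convolution kernels, the use of Taylor's integral remainder in $L^2$ is standard; see Tsybakov (2009) and Kabgani and Lotfian (2026). Our moment bound is a case of Rosenthal's inequality in Hilbert space (see Pinelis, 1994), and we include its short proof. Ouimet (2026) obtains global $L^p$ rates for the univariate gamma estimator over compactly supported Hölder classes. We have not seen the exact bias formula used for this estimator. Beyond textbook analysis, the only result we quote is the Dvoretzky–Kiefer–Wolfowitz inequality.

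Section 2 defines the estimator. Section 3 states the result and explains how its hypotheses correspond to the original ones. Section 4 concludes, and the appendix contains the proofs.

## 2 Semiparametric density estimator

Let $(X_i^1,\dots,X_i^d)$, $i=1,\dots,n$, be independent copies of a random vector $(X^1,\dots,X^d)$ in $\mathbb R_+^d$, where $\mathbb R_+=(0,\infty)$ and $d\ge2$. Write $f_j$ and $F_j$ for the marginal densities and distribution functions. The joint density is

$$f(x)=w(x)\prod_{j=1}^d f_j(x_j),\qquad w(x)=\gamma_\theta(F_1(x_1),\dots,F_d(x_d)),\tag{1}$$

where $\{\gamma_t:t\in\Theta\}$ is a parametric family of copula densities. The gamma kernel and the marginal estimators are

$$K_b(x,t)=\frac{t^{x/b}e^{-t/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad \hat f_j(x_j)=\frac1n\sum_{i=1}^nK_{b_j}(x_j,X_i^j).$$

Let $F_{nj}$ be the empirical distribution functions and let $\hat\theta$ be an estimator with values in $\Theta$. The semiparametric estimator is

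$$\hat f_{sp}(x)=\hat w(x)\prod_{j=1}^d\hat f_j(x_j),\qquad \hat w(x)=\gamma_{\hat\theta}(F_{n1}(x_1),\dots,F_{nd}(x_d)).\tag{2}$$

We write $\|\cdot\|$ for the $L^2$ norm of a function in its own variables, so that $MISE=E\|\hat f_{sp}-f\|^2$. The vector $x$ without its $j$th coordinate is $x_{-j}$.

## 3 Convergence properties

We keep the labels of Bouezmarni and Rombouts (2007).

**Assumption on the bandwidth parameters**

**A1.** $b_j\to0$ and $nb_j^{1/2}\to\infty$, for $j=1,\dots,d$.

**Assumptions on the copula**

**P1.** There is a constant $C_0$ such that, for all $u,v\in[0,1]^d$ and $s,t\in\Theta$,

$$|\gamma_t(u)-\gamma_s(v)|\le C_0\Big(\sum_{j=1}^d|u_j-v_j|+|t-s|\Big).$$

**P3.** $E|\hat\theta-\theta|^2=O(n^{-1}\ln n)$.

Each $\gamma_t$ integrates to one, so P1 gives $\gamma_t\le M:=1+dC_0$. Define

$$B_j(x_j)=f_j'(x_j)+\tfrac12x_jf_j''(x_j),\qquad \tilde f_j(x)=\prod_{k\ne j}f_k(x_k),$$

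$$B_j^*(x)=w(x)\tilde f_j(x)B_j(x_j),\qquad V_j(x)=\frac{w^2(x)\tilde f_j^2(x)f_j(x_j)}{2\sqrt{\pi x_j}}.$$

**Proposition 1. Mean integrated squared error of $\hat f_{sp}$**

*Suppose that each $f_j$ is twice differentiable on $\mathbb R_+$, with $\|B_j\|<\infty$. Under A1, P1 and P3,*

$$MISE=\int\Big(\sum_{j=1}^db_jB_j^*\Big)^2+\frac1n\sum_{j=1}^db_j^{-1/2}\int V_j+o\Big(\sum_{j=1}^db_j^2\Big)+o\Big(\frac1n\sum_{j=1}^db_j^{-1/2}\Big),\tag{3}$$

*and all the integrals are finite. The sum of the two leading terms is minimized by $b_j^*=c_j^*n^{-2/5}$, for unique positive constants $c_1^*,\dots,c_d^*$. Its minimum is*

$$AMISE^*=\Big\{\int\Big(\sum_{j=1}^dc_j^*B_j^*\Big)^2+\sum_{j=1}^d(c_j^*)^{-1/2}\int V_j\Big\}n^{-4/5}.\tag{4}$$

■

For a common bandwidth, put $\beta=\int(\sum_jB_j^*)^2$ and $\nu=\sum_j\int V_j$. The minimizer is then $(\nu/(4\beta n))^{2/5}$ and the minimum is $5\cdot4^{-4/5}\nu^{4/5}\beta^{1/5}n^{-4/5}$. The corresponding display of the 2007 paper has $\sum_j\int B_j^*$ where $\beta$ is needed.

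The original statement leaves implicit the finiteness of the integrals and the domain of integration. The next two remarks, proved in the appendix, show that our formulation loses nothing on either point.

**Remark 1.** *Under P1 and twice differentiability, if the first integral in (3) is finite for one vector of positive bandwidths, then $\|B_j\|<\infty$ for every $j$. The proposition therefore covers every case in which the right side of (3) is finite.*

**Remark 2.** *The original P1 asks for bounded copula densities and for the Lipschitz inequality on a relatively open set $J\subset[0,1]^d$. Our P1 is the case $J=[0,1]^d$. For a general $J$ and a uniformly bounded family, (3) holds with all integrals, including the MISE, taken over any Borel set $D$ whose image under $(F_1,\dots,F_d)$ has its closure in $J$. Without a restriction on the domain, (3) can fail for such $J$.*

## 4 Conclusion

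Under the assumptions of Proposition 1, the estimator agrees in $L^2$, up to a negligible error, with a sum of $d$ weighted univariate errors. This explains why the dimension does not affect the rate. No tail condition is needed beyond the finiteness of the leading term, and the second derivatives need not be continuous. We have not treated the other statements of Bouezmarni and Rombouts (2007), namely the variants for local linear and modified gamma kernels, uniform consistency and asymptotic normality.

## Appendix

The letter $C$ denotes constants that do not depend on $n$ or on the bandwidths.

Let $\eta_x$ be a gamma variable with shape $x/b$ and scale $b$. Fix $t>0$ and put $G(x)=P(\eta_x\le t)$. Integration by parts gives $bK_b(x,t)=G(x)-G(x+b)$. Since $0\le G\le1$, and the integral in $x$ telescopes,

$$K_b(x,t)\le1/b,\qquad\int_0^\infty K_b(x,t)\,dx\le1.\tag{5}$$

In Lemmas 1 and 2, $g$ is a twice differentiable density on $\mathbb R_+$ such that $B=g'+xg''/2$ belongs to $L^2$. The variable $Z$ has density $g$, and $g_b(x)=EK_b(x,Z)$.

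**Lemma 1. Bias**

*We have $\sup|g_b-g|\le2\sqrt b\,\|B\|$, and $\|g_b-g-bB\|=o(b)$ as $b\to0$. Moreover, $g$ is bounded.*

*Proof.* Put $h(t)=tg(t)$, so that $h''=2B$. Being everywhere differentiable with a locally integrable derivative, $h'$ is locally absolutely continuous (Rudin, 1987, Theorem 7.21).

The kernel $K_b(x,t)$ is $t/x$ times the density of $\eta=\eta_x$, and $E\eta=x$. Taylor's formula with integral remainder therefore gives

$$g_b(x)-g(x)=\frac{E\{h(\eta)-h(x)\}}{x}=b\int_0^\infty R_b(x,t)B(t)\,dt=:b\,(R_bB)(x),\tag{6}$$

where

$$R_b(x,t)=\frac2{bx}\,E\big[\,|\eta-t|\,;\ t\text{ lies between }x\text{ and }\eta\,\big].$$

Since $E(\eta-x)^2=bx$, the function $R_b(x,\cdot)$ is a probability density. It is at most $\frac2{bx}E[\,|\eta-x|\,;\,|\eta-x|\ge|t-x|\,]$. Now $E|\eta-x|\le\min(2x,\sqrt{bx})$, and $E(\eta-x)^4=3b^2x^2+6b^3x\le9b^2x^2$ when $x\ge b$. Hence

$$R_b(x,t)\le\frac4b\quad\text{for all }x,\qquad R_b(x,t)\le\min\Big(\frac2{\sqrt{bx}},\frac{18bx}{|t-x|^3}\Big)\quad\text{for }x\ge b.\tag{7}$$

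By Jensen's inequality, $(R_b|B|)^2\le R_b(B^2)\le4\|B\|^2/b$. This justifies the use of Fubini's theorem in (6) and proves the uniform bound. Taking $b=1$ and using (5) gives $g\le1+2\|B\|$.

It remains to show that $R_bB\to B$ in $L^2$. Substitute $u=(\sqrt x-\sqrt t)/\sqrt b$, for which $dx=2\sqrt{bx}\,du$ and $|t-x|\ge\sqrt{bx}\,|u|$. Then (7) gives

$$\int_0^\infty R_b(x,t)\,dx\le4+4\int_{\mathbb R}\min(1,9|u|^{-3})\,du=C.$$

By Jensen's inequality again, $\|R_b\phi\|^2\le C\|\phi\|^2$ for all $\phi\in L^2$ and all $b$. So it suffices to prove $R_b\phi\to\phi$ in $L^2$ for continuous $\phi$ with compact support.

For such $\phi$, the last bound in (7) shows that $R_b\phi\to\phi$ pointwise. Together with $|R_b\phi|\le\sup|\phi|$, it also gives $|R_b\phi(x)|\le C_\phi(1+x)^{-2}$ for $b\le1$. Dominated convergence finishes the proof. ■

**Lemma 2. Variance**

*As $b\to0$, $\sqrt b\,\mathrm{Var}\,K_b(x,Z)\to g(x)/(2\sqrt{\pi x})$ in $L^1(dx)$.*

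*Proof.* The duplication formula gives

$$\sqrt b\,K_b^2(x,t)=A_b(x)K_{b/2}(x,t),\qquad A_b(x)=\frac{\Gamma(x/b+1/2)}{2\sqrt{\pi b}\;\Gamma(x/b+1)}.$$

Hence $\sqrt b\,\mathrm{Var}\,K_b(x,Z)=A_b(x)g_{b/2}(x)-\sqrt b\,g_b^2(x)$. The last term tends to zero in $L^1$, because $g_b\le\sup g$ and $\int g_b\le1$ by (5).

Log-convexity of $\Gamma$ gives

$$\frac1{2\sqrt{\pi(x+b/2)}}\le A_b(x)\le\frac1{2\sqrt{\pi x}}.$$

As $g$ is a bounded density, $x^{-1/2}g$ is integrable. So $A_bg\to g/(2\sqrt{\pi x})$ in $L^1$ by dominated convergence.

Finally, $g_b\to g$ uniformly by Lemma 1. The convergence also holds in $L^1$ by Scheffé's argument, since $\int g_b\le1$ gives $\int|g_b-g|\le2\int(g-g_b)_+\to0$. Therefore

$$\int A_b\,|g_{b/2}-g|\le\sup|g_{b/2}-g|+\int|g_{b/2}-g|\to0.\qquad■$$

From now on, put

$$e_j=\hat f_j-f_j,\qquad r=\sum_{j=1}^d\big(b_j^2+n^{-1}b_j^{-1/2}\big).$$

By A1, $r\to0$. Also $r\ge n^{-4/5}$, as is seen by comparing $b_1$ with $n^{-2/5}$.

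**Lemma 3. Moments**

*Under the assumptions of Proposition 1, $E\|e_j\|^{2m}=O(r^m)$ for every integer $m\ge1$.*

*Proof.* Lemma 1 gives $\|Ee_j\|=O(\sqrt r)$. Write $e_j-Ee_j=\sqrt r\sum_iY_i$, where

$$Y_i=\frac{K_{b_j}(\cdot,X_i^j)-E\hat f_j}{n\sqrt r}$$

are independent centered elements of $L^2$. By (5), $\|K_b(\cdot,t)\|\le b^{-1/2}$, so $\|Y_i\|\le2\sqrt r\le1$ for large $n$. By Lemma 2, $\sum_iE\|Y_i\|^2=O(1)$.

Let $\Phi(y)=(1+\|y\|^2)^m$. For $\|v\|\le1$, the number $z=(2\langle y,v\rangle+\|v\|^2)/(1+\|y\|^2)$ satisfies $|z|\le2\|v\|\le2$. Thus

$$\Phi(y+v)=\Phi(y)(1+z)^m\le\Phi(y)\Big(1+\frac{2m\langle y,v\rangle}{1+\|y\|^2}+C\|v\|^2\Big).$$

Take $y=Y_1+\dots+Y_{i-1}$ and $v=Y_i$. The linear term has conditional mean zero, so induction gives

$$E\Phi\Big(\sum_iY_i\Big)\le\prod_i\big(1+CE\|Y_i\|^2\big)=O(1).\qquad■$$

**Proof of Proposition 1**

By Lemma 1, each $f_j$ is bounded and hence belongs to $L^2$. Since $w\le M$, the integrals in (3) are finite. Write $H_c=\sum_jc_jB_j^*$ for $c\in[0,\infty)^d$.

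*Step 1: linearization.* Let $L=w\sum_j\tilde f_je_j$. Expanding $\prod_j(f_j+e_j)$ gives

$$\hat f_{sp}-f-L=(\hat w-w)\prod_j\hat f_j+w\sum_{|S|\ge2}\ \prod_{j\in S}e_j\prod_{j\notin S}f_j,$$

where $S$ runs over subsets of $\{1,\dots,d\}$. Put $\Delta=\sup|\hat w-w|\le M$ and $\varepsilon=\max_j\|e_j\|$. The norm of a product of functions of distinct variables is the product of their norms. Hence

$$\|\hat f_{sp}-f-L\|\le C\Delta(1+\varepsilon^d)+C(\varepsilon^2+\varepsilon^d)\le C(\Delta+\varepsilon^2+\varepsilon^d).$$

The Dvoretzky–Kiefer–Wolfowitz inequality states that $P(\sup|F_{nj}-F_j|>s)\le2e^{-2ns^2}$ for all $s>0$ (Massart, 1990). It yields $E\sup|F_{nj}-F_j|^2\le1/n$, so P1 and P3 give $E\Delta^2=O(n^{-1}\ln n)$. By Lemma 3,

$$E\|\hat f_{sp}-f-L\|^2=O(n^{-1}\ln n+r^2)=o(r).\tag{8}$$

*Step 2: the linear term.* We have $E\|L\|^2=\|EL\|^2+\int\mathrm{Var}\,L$. With $b=(b_1,\dots,b_d)$, Lemma 1 gives $\|EL-H_b\|=o(\sum_jb_j)$. Since $\|H_b\|=O(\sum_jb_j)$, it follows that $\|EL\|^2=\|H_b\|^2+o(r)$. Next,

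$$n\,\mathrm{Var}\,L(x)=w^2\sum_{j,k}\tilde f_j\tilde f_k\,\mathrm{Cov}\big(K_{b_j}(x_j,X^j),K_{b_k}(x_k,X^k)\big).$$

The integral $\int w^2\tilde f_j^2\,dx_{-j}$ is a bounded function of $x_j$. By Lemma 2, the $j$th diagonal term therefore integrates to $b_j^{-1/2}(\int V_j+o(1))$.

For $j\ne k$, the pair $(X^j,X^k)$ has density at most $Mf_jf_k$. The covariance is a difference of two nonnegative numbers, each at most $M\,E\hat f_j\,E\hat f_k$. So the integral of this term is in absolute value at most $M^3\|\tilde f_jE\hat f_j\|\,\|\tilde f_kE\hat f_k\|=O(1)$. As $1/n=o(r)$,

$$E\|L\|^2=\|H_b\|^2+\frac1n\sum_jb_j^{-1/2}\int V_j+o(r).$$

This is $O(r)$, so (8) and the Cauchy–Schwarz inequality give $MISE=E\|L\|^2+o(r)$. This proves (3).

*Step 3: the optimal bandwidths.* With $b=n^{-2/5}c$, the leading terms of (3) equal $n^{-4/5}Q(c)$, where

$$Q(c)=\|H_c\|^2+\sum_jc_j^{-1/2}\int V_j.$$

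Since $V_j>0$ wherever $f>0$, the function $Q$ is strictly convex and tends to infinity when any $c_j\to0$. Lemma 4 below and compactness give $\|H_c\|\ge\delta|c|$ on $[0,\infty)^d$ for some $\delta>0$. So $Q$ has a unique minimizer $c^*\in(0,\infty)^d$, and (4) follows. ■

The last lemma plays no part in (3). It rules out a complete cancellation of the $d$ bias terms, a point that the original proof does not discuss.

**Lemma 4. No cancellation**

*Under the assumptions of Proposition 1, $\|H_c\|>0$ for every nonzero $c\in[0,\infty)^d$.*

*Proof.* Fix $j$. The copula density is continuous and has uniform margins, so $\int w\tilde f_j\,dx_{-j}=1$ for every $x_j$. Choose $a$ so large that

$$U=\{x_{-j}:x_k\le a\text{ and }|B_k(x_k)|\le a\text{ for all }k\ne j\}$$

satisfies $\int_{U^c}\tilde f_j\le1/(2M)$. Then $\int_Uw\tilde f_j\,dx_{-j}\ge1/2$, while $\int_U|B_k^*|\,dx_{-j}\le Ma^2f_j(x_j)$ for $k\ne j$. Integrating $c_j|B_j^*|\le|H_c|+\sum_{k\ne j}c_k|B_k^*|$ over $U$ gives, with $C$ depending on $c$,

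$$c_j|B_j(x_j)|\le2\int_U|H_c|\,dx_{-j}+Cf_j(x_j).\tag{9}$$

Suppose that $H_c=0$ almost everywhere, and consider any $j$ with $c_j>0$. By (9), $h_j(x)=xf_j(x)$ satisfies $|h_j''|\le Cf_j$ almost everywhere. So $h_j'$ has limits at $0$ and at $\infty$. Since $f_j$ is bounded, $h_j(0+)=0$, and $f_j(x)=x^{-1}\int_0^xh_j'$ has the same limits. As $f_j$ is a density, $h_j'(\infty)=0$ and $h_j'(0+)\ge0$. Therefore

$$\int B_j^*=\int B_j=-\tfrac12h_j'(0+)\le0.$$

Now $\int H_c=0$ forces $h_j'(0+)=0$. Then $|h_j'|\le CF_j$, and so $f_j\le CF_j$. Thus $e^{-Cx}F_j(x)$ is nonincreasing and vanishes at $0$, which is impossible for a distribution function. ■

**Proof of Remark 1**

The derivation of (9) uses no integrability of the $B_k$. Suppose that $\|H_c\|<\infty$ with all $c_j>0$. Since $U$ has finite measure, (9) gives $|B_j|\le\psi+Cf_j$ for some $\psi\in L^2$. So $B_j$ is locally integrable, and $R_1|B_j|\le2\|\psi\|+4C$ by (7). Formula (6) therefore holds for $f_j$ with $b=1$. Together with (5), it shows that $f_j$ is bounded. Hence $f_j\in L^2$, and then $B_j\in L^2$. ■

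**Proof of Remark 2**

Let $M$ now denote the uniform bound on the family. The image of $D$ lies at a distance at least $\delta>0$ from $[0,1]^d\setminus J$. For $u$ in this image and any $v\in[0,1]^d$, the inequality in P1 therefore holds with constant $\max(C_0,M/\delta)$. Steps 1 and 2 then apply with $w\mathbf 1_D$ and $\hat w\mathbf 1_D$ in place of $w$ and $\hat w$.

For the last claim, take $d=2$, exponential marginals, $\Theta=[0,1]$, $\theta=0$ and $\hat\theta=1/n$. Let $\gamma_0=1$, and let $\gamma_t(u)=1+\psi(u_1)\psi(u_2)$ for all $t>0$. Here $\psi$ is a nonzero Lipschitz function supported in $[1/2,1]$, with $|\psi|\le1$ and $\int\psi=0$. The family is bounded, P3 holds, and the Lipschitz inequality holds on $J=[0,1/2)^2$. However, Lemma 3 and the Dvoretzky–Kiefer–Wolfowitz inequality show that $\hat f_{sp}$ converges in mean square to $\gamma_1(F_1,F_2)f_1f_2\ne f$. So the MISE does not tend to zero. ■
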